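\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hP}{\hat{\mathbb{P}}}
\newcommand{\tP}{\tilde{\mathbb{P}}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of a Shared Outlier Score in\\ Distributionally Robust Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributionally outlier-robust federated learning (DOR-FL) handles contaminated data by combining an unbalanced Wasserstein penalty with one outlier score shared by all clients. Its existing guarantees do not say how accurate the learned model is on the clean data. In this work, we determine the best accuracy that any score can deliver. The score and the penalty parameters may be chosen with full knowledge of which samples are outliers, but before the loss is specified. With one client, such a score removes the contamination completely. With a fixed number $N\ge2$ of clients, bounded-covariance data in $\RR^d$, an outlier fraction $\varepsilon$, and the quadratic transportation cost, we prove that the optimal worst-client excess risk is
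\[
\Theta\Big(\min\Big\{1,\ \sqrt{\varepsilon}\,\big(\sqrt d/\log d\big)^{1-2^{-\max\{N-2,\,1\}}}\Big\}\Big).
\]
The exponent of the dimension is thus $1/4,\,1/4,\,3/8,\,7/16,\dots$ for $N=2,3,4,5,\dots$. The lower bound needs only one contaminated client, a scalar decision, and losses that depend on two linear features. The dimension dependence disappears if the clients use separate scores, or if the Kullback--Leibler penalty is replaced with a cap on the density ratio.
\end{abstract}

\section{Introduction}

Federated learning (FL) trains one model on data held by several clients. When the clients differ, a standard goal is to minimize the risk of the worst-off client \cite{mohri}. Outliers make this goal difficult, since a corrupted dataset can look like a client that needs more attention. Distributionally robust optimization (DRO) alone does not resolve the difficulty, because it emphasizes the samples with the largest losses \cite{doro}.

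Wang, Yi, Konti, Zavlanos, and Johansson \cite{dorfl} address this problem with DOR-FL, which builds on the centralized formulation in \cite{uot}. A Kullback--Leibler (KL) penalty lets the worst-case distribution reweight the samples, a transportation penalty lets it move them, and a score $h$ broadcast by the server steers it away from suspected outliers. They prove a robustness certificate and a convergence rate for the resulting objective, and leave the choice of $h$ to the application. One of their motivations is that the same sample can be legitimate at one client and an outlier at another. Yet all clients use the same $h$. This raises the question of how far DOR-FL can be improved by designing a better score.

In this paper, we answer this question up to constant factors for every fixed number of clients. We give the designer of the score both the clean and the contaminated datasets, so that detecting outliers is not an issue. We then construct datasets on which every score, with every choice of the penalty parameters, has an excess risk that grows polynomially in the dimension. The exponent is $1/4$ for two or three clients, and each further client halves its distance to $1/2$. We also construct scores that match this lower bound, including its logarithmic factor. Once there are about $\log_2\log d$ clients, complete knowledge of the outliers gains at most a factor of order $\log d$, in the worst case, over discarding the samples that are far from every client's mean.

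The closest excess risk results are those of Nietert, Goldfeld, and Shafiee \cite{orwdro,localglobal} for a single dataset. Under bounded covariance, they obtain the minimax rate $\sqrt{\varepsilon d}$ for general Lipschitz losses, and the rate $\sqrt{\varepsilon k}$ for losses of $k$ linear features. Their lower bound comes from the learner's inability to identify the clean distribution, so it says nothing about a designer who knows that distribution. Our hard losses have $k=2$, for which filtering each dataset separately gives $O(\sqrt\varepsilon)$; see also \cite{resilience,dk}. It is classical that filtering by distance to a center loses a power of $d$ \cite{dk}. In the centralized setting a better filter repairs this loss, whereas our lower bound holds for all scores. To our knowledge, no excess risk lower bound was previously available for the formulation in \cite{dorfl}.

Our results also connect to work on contamination across heterogeneous sources. The experiments in \cite{oil} exhibit a conflict between group robustness and defenses against data poisoning. The recent paper \cite{tian} shows that broad families of regularized multi-task estimators are suboptimal when entire tasks are corrupted. Here the contamination is at the sample level, and the limitation persists when it is fully known.

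Section~\ref{sec:problem} defines the excess risk of the best score. Section~\ref{sec:lower} gives the lower bound and Section~\ref{sec:upper} the matching upper bound. Section~\ref{sec:compare} identifies the features of the formulation that cause the loss, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Problem Statement}\label{sec:problem}

\subsection{The DOR-FL Objective}

Client $i\in\{1,\dots,N\}$ holds a finitely supported distribution $\hP_i$ on $\RR^d$, and $\ZZ$ denotes the union of the supports. We use the quadratic cost $c(\xi,\zeta)=\frac12\|\xi-\zeta\|^2$, which is the example given in \cite{dorfl}. Let $\mathrm W$ be the associated optimal transport cost and
\[
\mathrm{UW}(\PP\|\hP)=\inf_{\bar\PP}\big\{\mathrm W(\PP,\bar\PP)+\beta\,\mathrm{D_{KL}}(\bar\PP\|\hP)\big\}.
\]
For a loss $l$, a score $h$, and parameters $\rho,\beta>0$, DOR-FL solves
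\begin{equation}\label{eq:dorfl}
\min_{\theta\in\Theta}\max_{\lambda}\sup_{\PP}\Big\{\EE_{\xi\sim\PP}[l(\theta,\xi)-h(\xi)]-\rho\,\mathrm{UW}\Big(\PP\,\Big\|\sum_i\lambda_i\hP_i\Big)\Big\},
\end{equation}
where $\lambda$ ranges over the probability simplex. We call $\tau=\rho\beta$ the temperature. For $g:\RR^d\to\RR$, define
\begin{gather}
S_\zeta(g)=\sup_{\xi}\Big\{g(\xi)-h(\xi)-\frac\rho2\|\xi-\zeta\|^2\Big\},\label{eq:S}\\
H_i(g)=\EE_{\zeta\sim\hP_i}\big[e^{S_\zeta(g)/\tau}\big],\qquad V(g)=\tau\log\max_iH_i(g).\nonumber
\end{gather}
By \cite[Proposition~1]{dorfl}, problem \eqref{eq:dorfl} is equivalent to
\begin{equation}\label{eq:dual}
\min_{\theta\in\Theta}V(l(\theta,\cdot)).
\end{equation}
The DOR-FL algorithm minimizes an increasing transformation of this objective, and we work directly with \eqref{eq:dual}. Note that $V$ is convex and that $V(g+\alpha)=V(g)+\alpha$ for constants $\alpha$.

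\subsection{Excess Risk of the Best Score}

Throughout, $d\ge2$, $0<\varepsilon\le1/20$, and $\log$ is the natural logarithm.

\begin{assumption}\label{as:data}
For each $i$, $\hP_i=(1-\varepsilon)\PP_i+\varepsilon\QQ_i$. The clean distribution $\PP_i$ has mean $\mu_i$ and covariance at most $I_d$, and the distribution $\QQ_i$ is arbitrary.
\end{assumption}

This is Huber's contamination model \cite{huber}. We call such a collection $(\PP_i,\QQ_i)_{i\le N}$ an \emph{instance}. The clean worst-client risk is $R(g)=\max_i\EE_{\PP_i}[g]$.

For $M\succeq0$, write $\|x\|_M=(x^\top Mx)^{1/2}$. Let $\GG$ be the set of functions that are $1$-Lipschitz in $\|\cdot\|_M$ for some $M$ with $\operatorname{tr}M\le1$. This set is convex, by concavity of the square root. It contains $\psi(\langle v,\xi\rangle)$ for every $1$-Lipschitz $\psi$ and $\|v\|\le1$, and hence the logistic, hinge, and absolute losses of normalized linear models. Under Assumption~\ref{as:data}, $\EE_{\PP_i}[\|\xi-\mu_i\|_M^2]\le1$, so every $g\in\GG$ satisfies
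\begin{equation}\label{eq:var}
\operatorname{Var}_{\PP_i}(g)\le1,\qquad|\EE_{\PP_i}[g]-g(\mu_i)|\le1 .
\end{equation}

\begin{assumption}\label{as:task}
The set $\Theta$ is compact and convex, $l$ is continuous and convex in $\theta$, and $l(\theta,\cdot)\in\GG$ for all $\theta\in\Theta$.
\end{assumption}

\begin{assumption}\label{as:design}
The score $h$ takes values in $\RR\cup\{+\infty\}$, and the supremum in \eqref{eq:S} is finite and attained for all $\zeta\in\ZZ$ and $g\in\GG$.
\end{assumption}

We call a pair $(\Theta,l)$ satisfying Assumption~\ref{as:task} a \emph{task}, and a triple $(h,\rho,\beta)$ satisfying Assumption~\ref{as:design} a \emph{design}. Every proper lower semicontinuous score that is bounded below qualifies. The value $+\infty$ also accounts for any restriction on the support of $\PP$.

The excess risk of a decision $\hat\theta$ is $R(l(\hat\theta,\cdot))-\min_\theta R(l(\theta,\cdot))$. The \emph{error} of a design is the supremum of this quantity over all tasks and all minimizers $\hat\theta$ of \eqref{eq:dual}. We aim to determine
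\[
\mathcal E(N,d,\varepsilon)=\sup_{\text{instances}}\ \inf_{\text{designs}}\ \text{error}.
\]
The design is chosen after the instance. It may therefore use any preprocessing of the data and any side information about the outliers.

The design is chosen before the task, and some restriction of this kind is necessary. A designer who also knew the task could compute its clean solution $\theta^*$, set $h=l(\theta^*,\cdot)$ on $\ZZ$ and $h=+\infty$ elsewhere, and let $\rho\to0$. The objective would tend to $\max_{\zeta\in\ZZ}\{l(\theta,\zeta)-l(\theta^*,\zeta)\}$, which vanishes at $\theta^*$ and dominates the excess risk. Such a score simply encodes the answer.

Our bounds are expressed through
\[
D=\frac{\sqrt d}{\log d}>1,\qquad n_N=\max\{N-2,1\},\qquad\kappa_N=1-2^{-n_N}.
\]

\section{Lower Bound}\label{sec:lower}

\subsection{From Decisions to Worst-Case Distributions}

An inaccurate objective can still have good minimizers. We therefore begin by converting a bound on the excess risk into a constraint on $V$.

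Fix a design and $g\in\GG$. Call a client \emph{active} at $g$ if it maximizes $H_i(g)$. Choose an active client $i$ and, for each $\zeta\in\ZZ$, a maximizer $T\zeta$ in \eqref{eq:S}. Define
\begin{equation}\label{eq:pi}
\pi(\zeta)=\frac{\hP_i(\zeta)e^{S_\zeta(g)/\tau}}{H_i(g)},\qquad\tP=\sum_{\zeta\in\ZZ}\pi(\zeta)\,[T\zeta],
\end{equation}
where $[x]$ is the unit mass at $x$. Thus $\tP$ gives the sample $\zeta$ the weight $\pi(\zeta)$ and moves it to $T\zeta$.

\begin{lemma}\label{lem:test}
Let $g,\,g+2u\in\GG$ and $\delta>0$. Suppose that for every $\alpha\in\RR$, problem \eqref{eq:dual} with $\Theta=[0,1]$ and $l(\theta,\cdot)=g+\theta(2u-\alpha)$ has a minimizer with excess risk at most $\delta$. If client $j$ attains $R(g+2u)$, then
\[
\EE_{\tP}[u]\le\tau\log\EE_{\tP}[e^{u/\tau}]\le V(g+u)-V(g)\le\EE_{\PP_j}[u]+\delta .
\]
\end{lemma}

\subsection{Main Result}

\begin{theorem}\label{thm:lower}
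There is an absolute constant $c_0>0$ with the following property. For all $N\ge2$, $d\ge2$, and $\varepsilon\le1/20$, there is an instance such that every design has a task on which every minimizer of \eqref{eq:dual} has excess risk at least
\[
c_0\min\{1,\sqrt\varepsilon\,D^{\kappa_N}\}.
\]
Only one client is contaminated, and its outliers are clean samples of the other clients. The task has $\Theta=[0,1]$, is affine in $\theta$, and depends on $\xi$ through at most two linear features.
\end{theorem}

We describe the mechanism informally, ignoring constants. Suppose that a design has error $\delta$. Bounded covariance allows a \emph{layer} of clean samples of total mass $\gamma$, spread over the coordinate axes, to lie at distance $\sqrt{d/\gamma}$ from the mean. If the design keeps this layer, the exponential in $H_i$ exaggerates it unless $\tau\gtrsim D/\sqrt\gamma$. A first layer of mass $\delta^2$ must be kept, because dropping it changes some risks by $\delta$. This forces $\tau\gtrsim\tau_1=D/\delta$.

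A high temperature creates a second problem. Dropping a mass $\gamma$ lowers a client's value $\tau\log H_i$ by $\tau\gamma$. Suppose that another client holds the average of two such clients, without the dropped samples. Then no common reweighting can keep both of the two clients level with it, and one of them is ignored by the maximum. Hence, once $\tau\gtrsim\tau_s$, a layer of mass $\delta/\tau_s$ must also be kept. This forces
\begin{equation}\label{eq:recursion}
\tau\gtrsim\tau_{s+1}=D\sqrt{\tau_s/\delta},\qquad\text{that is,}\qquad\tau_s=D^{2-2^{1-s}}/\delta .
\end{equation}
Each repetition uses one more client. Finally, a distant client whose outliers are ordinary samples of the others forces $\varepsilon\tau\lesssim\delta$. Comparing this with $\tau\gtrsim\tau_{n_N}$ gives the stated rate. The proof also shows that transportation offers no way around these constraints.

\section{Matching Upper Bound}\label{sec:upper}

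\subsection{Score Design}

Apart from a trivial constant bound, it suffices to use scores that reweight the samples. For a nonzero function $w:\ZZ\to[0,\infty)$ and $\tau>0$, let
\[
Z_i=\EE_{\hP_i}[w],\qquad V_w(g)=\max_i\tau\log\EE_{\hP_i}[we^{g/\tau}].
\]
Set $h=-\tau\log w$ on the support of $w$, $h=+\infty$ elsewhere, and $\beta=\tau/\rho$. As $\rho\to\infty$, we have $e^{S_\zeta(g)/\tau}\to w(\zeta)e^{g(\zeta)/\tau}$. Since $\ZZ$ is finite and we may normalize $g(0)=0$, it follows that $V\to V_w$ uniformly on $\GG$. Consequently,
\begin{equation}\label{eq:reduce}
\inf_{\text{designs}}\text{error}\le2\sup_{g\in\GG}|V_w(g)-R(g)|.
\end{equation}

We first discard the points whose mass is mostly due to outliers. With $\nu=\sum_i\hP_i$, the remaining set is
\[
X=\Big\{\zeta\in\ZZ:\ \nu(\zeta)\le2\sum_i\PP_i(\zeta)\Big\}.
\]
The following lemma shows that a truncated reweighting approximates the clean risks up to the offsets $\tau\log Z_i$.

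\begin{lemma}\label{lem:value}
Let $\tau\ge1$, $L>0$, and $0<\eta\le1/4$. Let $w:\ZZ\to[0,2]$ vanish wherever $\min_j\|\zeta-\mu_j\|>L\tau$, and suppose that $\EE_{\hP_i}[(w-1)^2]\le\eta^2$ for all $i$. Suppose also that either $L\le1$ or $w$ vanishes outside $X$. Then, for all $i$ and $g\in\GG$,
\[
\EE_{\PP_i}[g]-\omega\le\tau\log\EE_{\hP_i}[we^{g/\tau}]-\tau\log Z_i\le R(g)+\omega,
\qquad\omega=C\Big(\eta+\varepsilon\tau+\frac{e^L}{\tau}\Big).
\]
The constant $C$ is absolute if $L\le1$, and depends only on $N$ otherwise.
\end{lemma}

It remains to balance the offsets. This may be impossible at a given truncation radius. However, a layer whose removal causes an imbalance supplies a new direction of correction once it is kept. There are only finitely many independent directions, so only a few radii can fail.

\begin{lemma}\label{lem:balance}
There are constants $c_N,C_N>0$ such that the following holds. Let $K_1\subseteq\dots\subseteq K_{n+2}=\ZZ$ and $\gamma_1\ge\dots\ge\gamma_{n+2}=0$ satisfy $\nu(\ZZ\setminus K_s)\le\gamma_s$ and $\varepsilon\le\gamma_1\le c_N$. Let $I$ be a set of $m\ge1$ clients. For all but at most $(m-2)_+$ levels $s\in\{1,\dots,n+1\}$, there is $w:\ZZ\to[0,2]$, vanishing outside $K_s$, such that
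\begin{gather}
\EE_{\hP_i}[(w-1)^2]\le C_N\gamma_1\quad\text{for all }i\in I,\label{eq:bal1}\\
\Big|\max_{i\in I}\{\EE_{\PP_i}[g]+\tau\log Z_i\}-\max_{i\in I}\EE_{\PP_i}[g]\Big|\le C_N\big(\sqrt{\gamma_1}+\tau\gamma_{s+1}\big)\label{eq:bal2}
\end{gather}
for all $g\in\GG$ and $\tau>0$.
\end{lemma}

\subsection{Excess Risk Analysis}

\begin{theorem}\label{thm:upper}
For all $N\ge2$, $d\ge2$, and $\varepsilon\le1/20$,
\[
\mathcal E(N,d,\varepsilon)\le\min\big\{2,\ C\sqrt{\varepsilon d},\ C_N\sqrt\varepsilon\,D^{\kappa_N}\big\},
\]
where $C$ is absolute and $C_N$ depends only on $N$. The second bound is obtained by discarding the samples at distance more than $\sqrt{d/\varepsilon}$ from every clean mean.
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} determine $\mathcal E$ up to a constant for every fixed $N$; see Table~\ref{tab:rates}. They also cover growing federations, since $c_0$ and $C$ are absolute. If $N\ge2+\log_2\log d$, then $D^{\kappa_N}\ge D/\sqrt e$, and therefore
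\[
\min\{1,\sqrt{\varepsilon d}/\log d\}\lesssim\mathcal E(N,d,\varepsilon)\lesssim\min\{1,\sqrt{\varepsilon d}\}.
\]

\begin{table}[ht]
\centering
\caption{Order of $\mathcal E(N,d,\varepsilon)$, with $D=\sqrt d/\log d$ and each rate capped at $1$.}\label{tab:rates}
\smallskip
\begin{tabular}{lccccc}
\toprule
Clients $N$ & $1$ & $2$ or $3$ & $4$ & $5$ & $6$\\
\midrule
Excess risk & $0$ & $\sqrt\varepsilon D^{1/2}$ & $\sqrt\varepsilon D^{3/4}$ & $\sqrt\varepsilon D^{7/8}$ & $\sqrt\varepsilon D^{15/16}$\\
Exponent of $d$ & -- & $1/4$ & $3/8$ & $7/16$ & $15/32$\\
\bottomrule
\end{tabular}
\end{table}

\section{Comparison with Other Formulations}\label{sec:compare}

The lower bound uses three features of \eqref{eq:dorfl}: there are several clients, they share the score, and reweighting is charged by the KL divergence. The next proposition shows that each of them is needed.

\begin{proposition}\label{prop:compare}
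Let Assumption~\ref{as:data} hold.
\begin{enumerate}
\item[(i)] $\mathcal E(1,d,\varepsilon)=0$.
\item[(ii)] If client $i$ may use its own score $h_i$ in $H_i$, then error $O(\sqrt\varepsilon)$ is attainable for all $N$ and $d$, without knowledge of the clean distributions.
\item[(iii)] Suppose that $\alpha=(2N+1)\varepsilon\le1/2$, and replace $V(g)$ with
\[
\max_i\sup\{\EE_\PP[g-h]:\ \PP\le\hP_i/(1-\alpha)\}.
\]
The shared score that equals $0$ on $X$ and $+\infty$ elsewhere has error $O(\sqrt{N\varepsilon})$.
\end{enumerate}
\end{proposition}

Part (ii) is the standard resilience argument \cite{resilience,localglobal}, included as a benchmark. The cap in part (iii) is the constraint underlying the conditional value at risk, whose use against outliers appears in \cite{orwdro}.

\section{Conclusion}\label{sec:conclusion}

We determined how accurate DOR-FL can be made through its outlier score and penalty parameters. For every fixed $N\ge2$, the best worst-case excess risk is of order $\min\{1,\sqrt\varepsilon(\sqrt d/\log d)^{\kappa_N}\}$, even when the outliers are known. The lower bound concerns exact minimizers, so it is consistent with the convergence theorem and the certificate in \cite{dorfl}, and solving the problem more accurately does not remove it. Client-specific scores do remove it.

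Our analysis covers the Lagrangian formulation with the quadratic cost and a design chosen before the task. The hard losses are not concave in the sample, a property that \cite{dorfl} assumes in its convergence analysis. The scores in Theorem~\ref{thm:upper} use the clean distributions and serve to show that the lower bound is sharp. Other transportation costs, the radius-constrained formulation, and the remaining factor of $\log d$ for growing $N$ are left open.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:test}}

The first inequality is Jensen's inequality. The second follows from $S_\zeta(g+u)\ge S_\zeta(g)+u(T\zeta)$ and \eqref{eq:pi}.

For the third, take any $\alpha<2(V(g+u)-V(g))$. The objective $V(g+2\theta u)-\alpha\theta$ is convex in $\theta$ and is larger at $1/2$ than at $0$. Hence every minimizer satisfies $\hat\theta<1/2$. Take one with excess risk at most $\delta$ and compare it with $\theta=1$. Since client $j$ attains $R(g+2u)$,
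\[
\delta\ge\EE_{\PP_j}[g+2\hat\theta u]-\alpha\hat\theta-\EE_{\PP_j}[g+2u]+\alpha=(1-\hat\theta)\big(\alpha-2\EE_{\PP_j}[u]\big).
\]
Thus $\alpha\le2\EE_{\PP_j}[u]+2\delta$. Letting $\alpha$ increase to $2(V(g+u)-V(g))$ proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Parameters.}
Put $A=1000$, $q=d-1$, $L=A\log d$, and $D_0=\sqrt q/(2L)\ge D/(3A)$. Let $n$ be the largest integer in $[1,n_N]$ such that $n=1$ or $2^n\le D_0$. Define
\[
z_s=2^{s-1}(D_0/2^n)^{1-2^{1-s}}\quad(1\le s\le n),\qquad Y=D_0z_n .
\]
Then $z_1=1$. If $n\ge2$, then $D_0\ge4$, and for $2\le s\le n$ we have $z_s\ge2z_{s-1}$ and $z_s^2/z_{s-1}=2^{s-n}D_0$. Also, $Y\ge\frac12D_0^{2-2^{1-n}}$. If $n=n_N$, this exponent equals $2\kappa_N$. If $n<n_N$, then $D_0<2^{n+1}$, so $D_0^{2^{1-n}}\le4$ and $Y\ge D_0^2/8$. In both cases,
\begin{equation}\label{eq:Y}
Y\ge D^{2\kappa_N}/(72A^2).
\end{equation}
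Set
\begin{gather*}
b=\min\{\sqrt{\varepsilon Y},A^{-2}\},\qquad a=b/A,\qquad\delta=b/A^2,\\
r_s=\frac{\sqrt q\,z_s}{2b},\qquad\gamma_1=b^2,\qquad\gamma_s=\frac{bL}{r_{s-1}}=\frac{b^2}{D_0z_{s-1}}\quad(2\le s\le n).
\end{gather*}
By \eqref{eq:Y}, $\delta\ge c_0\min\{1,\sqrt\varepsilon D^{\kappa_N}\}$ for an absolute constant $c_0$. The radii $r_s\ge1$ increase with $s$, and $\gamma_{s+1}\le\gamma_s/2$. Hence $\Gamma_s:=\sum_{s'\ge s}\gamma_{s'}\le2\gamma_s$. We also have $b/r_s\le2\gamma_s$ for all $s$. Finally, $t:=r_n/L=Y/b$ satisfies $t\ge A/3$ and $\varepsilon t\ge b$.

\paragraph{The instance.}
The \emph{core} consists of the two points $\zeta_\pm=\pm ae_1$. \emph{Layer} $s$ is the set $\{r_se_k:2\le k\le d\}$, and $U_s$ is the uniform distribution on it. Let
\[
\PP^{\pm}=(1-\Gamma_1)\Big(\frac34[\zeta_\pm]+\frac14[\zeta_\mp]\Big)+\sum_{s=1}^n\gamma_sU_s .
\]
Client $1$ has $\PP_1=\PP^+$. If $n\ge2$, client $2$ has $\PP_2=\PP^-$, and for $2\le s\le n$ client $s+1$ has the distribution $(\PP^++\PP^-)/2$ conditioned on the core and layers $1,\dots,s-1$. All other clients with index below $N$ are copies of client $1$. We call these $N-1$ clients \emph{near}. They are uncontaminated, that is, $\QQ_i=\PP_i$.

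Every near client gives mass at least $1/5$ to each core point, at least $\gamma_1$ to layer $1$, and at most $2\gamma_s$ to layers $s,\dots,n$ together. The second moment matrix of $\PP^\pm$ is diagonal. Its first entry is at most $a^2$, and the others equal
\[
\sum_{s=1}^n\frac{\gamma_sr_s^2}{q}=\frac14+\sum_{s=2}^n2^{s-n-2}\le\frac34 .
\]
Conditioning increases these entries by a factor of at most $1/(1-2b^2)$. Thus every near client has second moment matrix at most $I_d$.

Let $p_0$ be the smallest positive mass that a near client gives to a point. Put
\[
B=4a^2+2br_n/p_0,\qquad\Delta=8(t+2B),\qquad\zeta_\infty=\Delta e_1 .
\]
Client $N$ has $\PP_N=[\zeta_\infty]$ and $\QQ_N=\frac12([\zeta_+]+[\zeta_-])$. Assumption~\ref{as:data} holds.

\paragraph{The tests.}
Fix a design. Suppose, for a contradiction, that every task of the form described in the theorem has a minimizer with excess risk at most $\delta$.

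Let $\phi(x)$ equal $0$ for $x\le3\Delta/4$, equal $1$ for $x\ge\Delta$, and be linear in between. Its slope is at most $1/(2t)$. Define
\[
g^\pm(\xi)=\pm\tfrac12\max\{-a,\min\{\xi_1,a\}\}-\phi(\xi_1).
\]
These are $\frac12$-Lipschitz functions of $\xi_1$. Since $\GG$ is convex, Lemma~\ref{lem:test} applies at $g^\pm$ to every $u=\frac14\psi(\langle v,\xi\rangle)$ with $\psi$ $1$-Lipschitz and $\|v\|=1$.

Unless stated otherwise, $S_\zeta$, $H_j$, the active client $i$, and $T,\pi,\tP$ refer to $g^+$. Write $S_\pm=S_{\zeta_\pm}$ and $x_\pm=(T\zeta_\pm)_1$. Using $T\zeta$ as a candidate in \eqref{eq:S} for another point $\zeta'$ gives
\begin{equation}\label{eq:exchange}
S_{\zeta'}(g^++u)\ge S_\zeta+u(T\zeta)+\frac\rho2\big(\|T\zeta-\zeta\|^2-\|T\zeta-\zeta'\|^2\big).
\end{equation}
Taking $u=0$, we obtain
\begin{gather}
2\rho ax_-\le S_+-S_-\le2\rho ax_+,\label{eq:mono}\\
\max\{S_+,S_-\}\ge S_\zeta+\frac\rho2\big(r_s^2-a^2-2r_s(T\zeta)_k\big)\quad\text{for }\zeta=r_se_k.\label{eq:pull}
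\end{gather}
In \eqref{eq:pull}, we chose the core point whose sign agrees with that of $(T\zeta)_1$.

\paragraph{Step 1: the worst-case distribution reproduces the core.}
Let $\psi_\pm(\xi)=(a-|\xi_1\mp a|)_+$, and let $u$ be one of $-\psi_+/4$, $-\psi_-/4$, and $\psi_+/4$. The values of $g^++2u$ at $\xi_1=-a,0,a$ are nondecreasing and at least $-a$, while its value at $\zeta_\infty$ is at most $a-1$. The law of $\xi_1$ under $\PP_1$ stochastically dominates its law under every near client. Hence client $1$ attains $R(g^++2u)$. Lemma~\ref{lem:test} with $u=-\psi_\pm/4$, together with $4\delta=0.004a$, gives
\begin{equation}\label{eq:tents}
\EE_{\tP}[\psi_+]\ge0.74a,\qquad\EE_{\tP}[\psi_-]\ge0.24a .
\end{equation}
So the disjoint slabs $\{0<\xi_1<2a\}$ and $\{-2a<\xi_1<0\}$ have $\tP$-mass at least $0.74$ and $0.24$, respectively.

If $i=N$, then $H_N\ge H_1\ge(e^{S_+/\tau}+e^{S_-/\tau})/5$. The core would have $\pi$-weight at most $5\varepsilon/2\le1/8$, and $\tP$ would have an atom of mass at least $7/8$. This contradicts the bounds on the slabs. Thus $i$ is a near client, and $e^{S_\pm/\tau}\le5H_i$.

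For a unit vector $v\perp e_1$, the Cauchy--Schwarz inequality gives $\EE_{\PP_j}|\langle v,\xi\rangle|\le\sqrt2\,b$ for all $j$. By Lemma~\ref{lem:test},
\begin{equation}\label{eq:moment}
\EE_{\tP}|\langle v,\xi\rangle|\le2b,\qquad\EE_{\tP}\big[e^{|\langle v,\xi\rangle|/(4\tau)}\big]\le e^{b/(2\tau)} .
\end{equation}
For uniformly random signs in $v=q^{-1/2}(0,\pm1,\dots,\pm1)$, Jensen's inequality gives $\EE_v|\langle v,\xi\rangle|\ge|\xi_k|/\sqrt q$ for each $k\ge2$. Hence $\EE_{\tP}[\max_{k\ge2}|\xi_k|]\le2b\sqrt q$.

Call a layer point $\zeta=r_se_k$ \emph{pulled} if $(T\zeta)_k<r_s/4$. By \eqref{eq:pull}, a pulled point satisfies
\begin{equation}\label{eq:pulled}
\pi(\zeta)\le5\hP_i(\zeta)\,e^{-\rho r_s^2/(8\tau)} .
\end{equation}
The pulled points therefore have total weight at most $10b^2$. By Markov's inequality, the other layer points have total weight at most $2b\sqrt q/(r_1/4)=16b^2$. Since $26b^2<0.01$, each slab contains the image of one core point. By \eqref{eq:mono}, $x_-\le x_+$, so $-2a<x_-<0<x_+<2a$. Using \eqref{eq:mono} and \eqref{eq:tents}, we conclude that
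\begin{equation}\label{eq:core}
\begin{gathered}
0.73\le\pi(\zeta_+)\le0.77,\qquad0.23\le\pi(\zeta_-)\le0.27,\\
\psi_+(T\zeta_+)\ge0.94a,\qquad|S_+-S_-|\le4\rho a^2 .
\end{gathered}
\end{equation}
If $n\ge2$, the same argument applies at $g^-$, with clients $1$ and $2$ exchanged and the two core points exchanged.

\paragraph{Step 2: $\rho\ge1$.}
Take $u=\psi_+/4\ge0$. Adding $u$ to $g^+$ decreases no $S_\zeta$. By \eqref{eq:exchange} with $\zeta=\zeta_+$ and by \eqref{eq:core}, it increases each of $S_+$ and $S_-$ by at least $0.94a/4-8\rho a^2$. The core has weight at least $0.99$. Jensen's inequality under $\pi$ and Lemma~\ref{lem:test} with $j=1$ give
\[
0.99\cdot0.94\,\frac a4-8\rho a^2\le V(g^++u)-V(g^+)\le0.75\,\frac a4+\frac aA .
\]
Hence $\rho\ge1/(200a)\ge1$.

\paragraph{Step 3: at a low temperature, the outer layers are dropped.}
We claim that
\begin{equation}\label{eq:drop}
\tau\le r_s/L\quad\Longrightarrow\quad\pi(\text{layers }s,\dots,n)\le\gamma_s/4 .
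\end{equation}
By \eqref{eq:pulled} and Step~2, the pulled points of these layers have weight at most $10\gamma_se^{-L/8}\le\gamma_s/8$. Each remaining point of these layers is moved into $\{|\xi_k|\ge r_s/4\}$ for some $k\ge2$. Put $x=b/(2\tau)$ and $y=r_s/(16\tau)$, so that $y\ge2x$ and $y\ge L/16$. By \eqref{eq:moment} and Markov's inequality applied to $e^{|\xi_k|/(4\tau)}-1$,
\[
\tP(|\xi_k|\ge r_s/4)\le\frac{e^x-1}{e^y-1}=e^{(x-y)/2}\,\frac{\sinh(x/2)}{\sinh(y/2)}\le\frac xy\,e^{-y/4}\le16\gamma_sd^{-A/64}.
\]
Here we used that $\sinh(z)/z$ increases on $(0,\infty)$ and that $x/y=8b/r_s\le16\gamma_s$. The sum over $k$ is at most $\gamma_s/8$, which proves \eqref{eq:drop}.

\paragraph{Step 4: $\tau>r_1/L$.}
Let $v=q^{-1/2}(0,1,\dots,1)$ and
\[
\psi(\xi)=\min\Big\{\Big(\langle v,\xi\rangle-\frac1{4b}\Big)_+,\ \frac1{4b}\Big\}.
\]
This function equals $1/(4b)$ on the layers and vanishes on the rest of $\ZZ$. Thus $b/4\le\EE_{\PP_j}[\psi]\le b/2$ for every near client. For $u=-\psi/4$, a near client attains $R(g^++2u)$, because $g^+(\zeta_\infty)\le a-1$. Lemma~\ref{lem:test} gives $\EE_{\tP}[\psi]\ge b/4-4\delta\ge b/8$.

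The half-space $\{\langle v,\xi\rangle>1/(4b)\}$ therefore has $\tP$-mass at least $b^2/2$. By \eqref{eq:moment}, its mass is at most $8b^2$, so by \eqref{eq:core} it contains neither $T\zeta_+$ nor $T\zeta_-$. Hence the layers have weight at least $\gamma_1/2$, and \eqref{eq:drop} yields $\tau>r_1/L$.

\paragraph{Step 5: $\tau>r_n/L=t$.}
For $n=1$, this is Step~4. Let $n\ge2$, and suppose that $r_{s-1}/L<\tau\le r_s/L$ for some $2\le s\le n$. Then
\[
\eta:=a/\tau<aL/r_{s-1}=\gamma_s/A .
\]
Since $|g^+-g^-|\le a$, passing between $g^+$ and $g^-$ changes each $e^{S_\zeta/\tau}$ by a factor in $[e^{-\eta},e^\eta]$.

For a near client $j$, let $o_j=\hP_j(\zeta_+)/\hP_j(\zeta_-)\in\{3,1,1/3\}$. By Step~1, the ratio $\pi(\zeta_+)/\pi(\zeta_-)$ is at least $2.7$ at $g^+$ and at most $1/2.7$ at $g^-$. If $i'$ is an active client at $g^-$, it follows that $o_i/o_{i'}\ge2.7^2e^{-2\eta}>3$. Thus $o_i=3$ and $o_{i'}=1/3$. In other words, $i$ is client $1$ or a copy of it, and $i'=2$. Consequently,
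\[
H_2(g^+)\ge e^{-\eta}H_2(g^-)\ge e^{-\eta}H_1(g^-)\ge e^{-2\eta}H_1(g^+).
\]
Layers $s,\dots,n$ contribute the same amount $J$ to $H_1$ and $H_2$, and $J\le\gamma_sH_1/4$ by \eqref{eq:drop}. The definition of client $s+1$ now gives
\[
H_{s+1}=\frac{(H_1+H_2)/2-J}{1-\Gamma_s}\ge\frac{1-\eta-\gamma_s/4}{1-\gamma_s}\,H_1>H_1 .
\]
This is impossible, since client $1$ is active. Together with Step~4, it proves $\tau>t$.

\paragraph{Step 6: the contaminated client rules out $\tau>t$.}
Let $\zeta^*$ maximize $S_\zeta$ on the support of $\hP_i$, and let $S^*$ be the maximum. Then $H_i\le e^{S^*/\tau}$, so $\pi(\zeta^*)\ge p_0$. If $\zeta^*=r_se_k$, then \eqref{eq:moment} gives $|(T\zeta^*)_k|\le2b/p_0$. By \eqref{eq:pull} and \eqref{eq:core}, both $S_+$ and $S_-$ are then at least $S^*-\rho B$. By \eqref{eq:core}, the same holds if $\zeta^*$ is a core point. Since $H_N\le H_i$, Jensen's inequality gives
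\[
S^*\ge\tau\log H_N\ge(1-\varepsilon)S_{\zeta_\infty}+\varepsilon(S^*-\rho B).
\]
Hence $S_{\zeta_\infty}\le S^*+\rho B\le S_\pm+2\rho B$.

Now let $g'=g^++t\phi(\xi_1)\in\GG$, and define $T',\pi',\tP'$ at $g'$ as in \eqref{eq:pi}. We have $0\le S_\zeta(g')-S_\zeta\le t<\tau$ for all $\zeta$. By \eqref{eq:core},
\[
\max_jH_j(g')\le eH_i\le\frac{e}{0.23}\,e^{S_\pm/\tau}\le12\,e^{S_{\zeta_\pm}(g')/\tau}.
\]
Every $\hP_j$ gives mass at least $\varepsilon$ to the core. Therefore $\pi'(\text{core})\ge\varepsilon/12$.

Suppose that $(T'\zeta)_1>3\Delta/4$ for a core point $\zeta$. The analogue of \eqref{eq:exchange} at $g'$ would give
\[
S_{\zeta_\infty}(g')-S_\zeta(g')\ge\frac\rho2(\Delta-a)\Big(\frac\Delta2-a\Big)\ge\frac{\rho\Delta^2}{8}.
\]
By Step~2, the left side is at most $t+2\rho B\le\rho\Delta/8$. This is a contradiction, since $\Delta>1$. Thus $\phi$ vanishes at the images of both core points, and $\EE_{\tP'}[\phi(\xi_1)]\le1-\varepsilon/12$.

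Finally, take $u=-t\phi(\xi_1)/4$. Then $g'+2u\in\GG$, and client $N$ attains $R(g'+2u)$ because $t\ge2$. Lemma~\ref{lem:test} at $g'$ gives
\[
-\frac t4\Big(1-\frac\varepsilon{12}\Big)\le-\frac t4+\delta,
\]
that is, $\varepsilon t\le48\delta$. But $\varepsilon t\ge b=A^2\delta$. This contradiction proves the theorem. \qed

\subsection{Two Auxiliary Estimates}

Let $\varrho_M(\zeta)=\min_j\|\zeta-\mu_j\|_M$, where $M\succeq0$ and $\operatorname{tr}M\le1$. Outside $X$ we have $\nu\le\nu/2+\varepsilon\sum_i\QQ_i$, and on $X$ we have $\nu\le2\sum_i\PP_i$. Hence
\begin{equation}\label{eq:X}
\nu(\ZZ\setminus X)\le2N\varepsilon,\qquad\int_X\varrho_M^2\,d\nu\le2N,\qquad\varepsilon\,\EE_{\QQ_i}[\one_X\varrho_M]\le\sqrt{2N\varepsilon}.
\end{equation}
The last bound follows from the second by the Cauchy--Schwarz inequality and $\varepsilon\QQ_i\le\nu$.

We also use a standard estimate for the Hellinger distance $\mathsf H(\PP,\PP')=\|\sqrt\PP-\sqrt{\PP'}\|_2$. Its square is at most the $\ell_1$ distance and at most the $\chi^2$ divergence. If $g$ has variance at most $1$ under both distributions and $\mathsf H=\mathsf H(\PP,\PP')\le1/2$, then
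\begin{equation}\label{eq:hell}
x:=|\EE_\PP[g]-\EE_{\PP'}[g]|\le4\mathsf H .
\end{equation}
To see this, center $g$ at the midpoint of its two means. The Cauchy--Schwarz inequality gives $x\le\mathsf H\,(2\EE_\PP[g^2]+2\EE_{\PP'}[g^2])^{1/2}\le\mathsf H\sqrt{4+x^2}\le\mathsf H(2+x)$.

\subsection{Proof of Lemma~\ref{lem:value}}

Let $g$ be $1$-Lipschitz in $\|\cdot\|_M$, normalize $R(g)=0$, and write $m_i=\EE_{\PP_i}[g]\le0$. We have $Z_i\ge3/4$ and $\EE_{\PP_i}[(w-1)^2]\le2\eta^2$. Thus $\EE_{\PP_i}[w]\ge1/2$, and \eqref{eq:var} gives
\begin{equation}\label{eq:bias}
\big|\EE_{\PP_i}[w(g-m_i)]\big|\le2\eta .
\end{equation}
For the lower bound, discard the contribution of $\QQ_i$ and apply Jensen's inequality under the distribution proportional to $w\PP_i$. Since $(1-\varepsilon)\EE_{\PP_i}[w]\ge Z_i-2\varepsilon$,
\[
\tau\log\EE_{\hP_i}[we^{g/\tau}]\ge\tau\log(Z_i-2\varepsilon)+m_i-4\eta\ge\tau\log Z_i+m_i-4\eta-4\varepsilon\tau .
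\]

For the upper bound, \eqref{eq:var} gives $g\le1+\varrho_M$. Since $\|\cdot\|_M\le\|\cdot\|$, we have $g/\tau\le L+1$ on the support of $w$. With $y=(g-m_i)/\tau\ge g/\tau$, it follows that on this support
\[
e^{g/\tau}\le e^{\min\{y,L+1\}}\le1+y+e^{L+1}y^2 .
\]
By \eqref{eq:var} and \eqref{eq:bias},
\[
(1-\varepsilon)\EE_{\PP_i}[we^{g/\tau}]\le Z_i+2\eta/\tau+2e^{L+1}/\tau^2 .
\]
Splitting the outliers according to whether $\varrho_M\le\tau$ gives
\[
\varepsilon\,\EE_{\QQ_i}[we^{g/\tau}]\le2e^2\varepsilon+2e^{L+1}\,\nu(w>0,\ \varrho_M>\tau).
\]
The last set is empty if $L\le1$. If $w$ vanishes outside $X$, it has measure at most $2N/\tau^2$ by \eqref{eq:X}. Adding the two estimates and using $\log(Z_i+x)\le\log Z_i+2x$ for $x\ge0$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:balance}}

For $i\in I$, let $p_i=\hP_i(\cdot\mid K_1)$. Define
\[
\bar p=\frac1m\sum_{i\in I}p_i,\qquad\chi_i^2=\EE_{\bar p}[(p_i/\bar p-1)^2],\qquad C_0=24\cdot4^m .
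\]
We take $c_N$ small enough for the estimates below.

\paragraph{Case 1: $\chi_i\le C_0\sqrt{m\gamma_1}$ for all $i\in I$.}
This includes the case $m=1$. Since $\|\PP_i-p_i\|_1\le2\varepsilon+2\gamma_1$, the clean distributions in $I$ are pairwise within Hellinger distance $O_N(\sqrt{\gamma_1})$. By \eqref{eq:hell}, their expectations of any $g\in\GG$ differ by $O_N(\sqrt{\gamma_1})$. At any level $s$, take $w=\one_{K_s}/\max_{i\in I}\hP_i(K_s)$. Then $\max_{i\in I}Z_i=1$, and both \eqref{eq:bal1} and \eqref{eq:bal2} hold.

\paragraph{Case 2: $\chi_i>C_0\sqrt{m\gamma_1}$ for some $i\in I$.}
Let $\nu_I=\sum_{j\in I}\hP_j$ and $\Phi(f)=(\EE_{\hP_j}[f])_{j\in I}\in\RR^m$. Call $f$ an \emph{$s$-correction} if it vanishes outside $K_s$, $|f|\le1$, and $\int f^2d\nu_I\le\gamma_1$. Let $\mathcal C_s$ be the image of the $s$-corrections under $\Phi$. These sets are convex, symmetric, and increasing in $s$. Their elements have norm at most $\sqrt{\gamma_1}$.

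All balls and segments below are centered at the origin. We repeatedly use the fact that a convex set containing balls of radius $r$ in two orthogonal subspaces contains the ball of radius $r/2$ in their sum.

We first show that $\mathcal C_1$ contains a two-dimensional ball of radius $4^m\gamma_1$. Consider
\[
f_0=\sqrt{\gamma_1/m}\,\one_{K_1},\qquad f_1=\sqrt{\gamma_1/m}\;\frac{p_i/\bar p-1}{\chi_i}\,\one_{\{\bar p>0\}} .
\]
Both are $1$-corrections, since $\nu_I\le m\bar p$ on $K_1$ and $p_i\le m\bar p$. Let $y_0=\Phi(f_0)$, so that $\|y_0\|\ge\sqrt{\gamma_1}/2$. Let $y_1=\Phi(f_1)-\alpha y_0$ be the component of $\Phi(f_1)$ orthogonal to $y_0$. Then $|\alpha|\le2$, so $y_1/3\in\mathcal C_1$. The linear functional
\[
(x_j)_{j\in I}\longmapsto\frac{x_i}{\hP_i(K_1)}-\frac1m\sum_{j\in I}\frac{x_j}{\hP_j(K_1)}
\]
has norm at most $4$, vanishes at $y_0$, and equals $\chi_i\sqrt{\gamma_1/m}\ge C_0\gamma_1$ at $\Phi(f_1)$. Hence $\|y_1/3\|\ge2\cdot4^m\gamma_1$. For small $c_N$, also $\|y_0\|\ge2\cdot4^m\gamma_1$. This gives the required ball.

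We now construct subspaces $F_1\subseteq F_2\subseteq\dots$ of $\RR^m$, starting with $F_1=\operatorname{span}\{y_0,y_1\}$, such that $\mathcal C_s$ contains the ball of $F_s$ with radius $k_s\gamma_s$, where $k_s=4^{m-\dim F_s}\ge1$. At level $s$, consider
\[
y=\Phi(\one_{K_{s+1}\setminus K_s})=y^\parallel+y^\perp,\qquad y^\parallel\in F_s,\quad y^\perp\perp F_s .
\]
We have $y\in\mathcal C_{s+1}$ and $\|y\|\le\gamma_s$. In particular, $y^\parallel\in\mathcal C_s$.

Suppose first that $\|y^\perp\|\le k_s\gamma_{s+1}$. Choose an $s$-correction $f$ with $\Phi(f)=y^\parallel$, and put $w=\one_{K_s}+f$. Then $0\le w\le2$ and $\int(w-1)^2d\nu_I\le2\gamma_1$. Moreover,
\[
\|(1-Z_j)_{j\in I}\|=\|y^\perp+\Phi(\one_{\ZZ\setminus K_{s+1}})\|\le(4^m+1)\gamma_{s+1}.
\]
Thus \eqref{eq:bal1} and \eqref{eq:bal2} hold at level $s$. We set $F_{s+1}=F_s$.

Suppose instead that $\|y^\perp\|>k_s\gamma_{s+1}$. Then $y^\perp/2=(y-y^\parallel)/2\in\mathcal C_{s+1}$. Hence $\mathcal C_{s+1}$ contains the ball of radius $k_s\gamma_{s+1}/4$ in $F_{s+1}=F_s\oplus\RR y^\perp$, as required. The dimension starts at $2$ and cannot exceed $m$, so this alternative occurs at most $m-2$ times. \qed

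\subsection{Proof of Theorem~\ref{thm:upper}}

For the first bound, let $h=0$ on $\{\mu_1,\dots,\mu_N\}$ and $h=+\infty$ elsewhere. As $\rho\to0$, $V(g)$ converges uniformly to $\max_jg(\mu_j)$, which is within $1$ of $R(g)$ by \eqref{eq:var}. Thus $\mathcal E\le2$.

For the second bound, we may now assume $\varepsilon\le1/32$. Let $\tau=\sqrt{d/\varepsilon}$, and let $w$ be the indicator of $\{\min_j\|\zeta-\mu_j\|\le\tau\}$. Chebyshev's inequality gives $1-2\varepsilon\le Z_i\le1$. Lemma~\ref{lem:value} with $L=1$ and $\eta=\sqrt{2\varepsilon}$ shows that $|V_w-R|=O(\sqrt{\varepsilon d})$ on $\GG$, and \eqref{eq:reduce} applies.

For the third bound, write $n=n_N$ and $\delta=\sqrt\varepsilon D^{\kappa_N}\ge\sqrt\varepsilon$. From here on, constants in $O(\cdot)$ may depend on $N$. By the first bound, we may assume that $\delta$ is smaller than any given constant depending on $N$. Let $L=\frac14\log d$, so that $e^L=O(D)$. For $1\le s\le n+1$, define
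\[
\tau_s=\frac{D^{2-2^{1-s}}}{\delta},\qquad K_s=\Big\{\zeta\in X:\min_j\|\zeta-\mu_j\|\le L\tau_s\Big\},\qquad\gamma_s=\frac{34ND^2}{\tau_s^2},
\]
and let $K_{n+2}=\ZZ$ and $\gamma_{n+2}=0$. These are the temperatures in \eqref{eq:recursion}. They satisfy
\[
\varepsilon\tau_n=\delta,\qquad D^2/\tau_{n+1}^2=\varepsilon,\qquad\gamma_1=34N\delta^2,\qquad\tau_s\gamma_{s+1}=34N\delta\quad(s\le n).
\]
By \eqref{eq:X} and Chebyshev's inequality, $\nu(\ZZ\setminus K_s)\le2N\varepsilon+2Nd/(L\tau_s)^2\le\gamma_s$ for $s\le n+1$. Hence Lemma~\ref{lem:balance} applies.

Suppose that, for some $s\le n$, a function $w:\ZZ\to[0,2]$ vanishes outside $K_s$ and satisfies
\begin{equation}\label{eq:goal}
\max_i\EE_{\hP_i}[(w-1)^2]=O(\delta^2),\qquad\sup_{g\in\GG}\Big|\max_i\{\EE_{\PP_i}[g]+\tau_s\log Z_i\}-R(g)\Big|=O(\delta).
\end{equation}
Taking $g=0$ shows that $\max_i\tau_s\log Z_i=O(\delta)$. In Lemma~\ref{lem:value} with $\tau=\tau_s$, we have $\omega=O(\delta+\varepsilon\tau_n+D/\tau_1)=O(\delta)$. Thus $|V_w-R|=O(\delta)$ on $\GG$, which suffices by \eqref{eq:reduce}. We distinguish two cases.

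\paragraph{Case 1: the clients form two separated groups.}
Suppose that the clients can be partitioned into nonempty sets $I_1,I_2$ such that $\|\mu_i-\mu_j\|>\varepsilon^{-1/2}$ for all $i\in I_1$ and $j\in I_2$. Apply Lemma~\ref{lem:balance} to each set. The number of levels that fail for at least one of them is at most
\[
(|I_1|-2)_++(|I_2|-2)_+\le(N-3)_+=n-1 .
\]
So some level $s\le n$ succeeds for both, with weights $w_1$ and $w_2$.

Assign each point of $\ZZ$ to the group of a nearest mean, and let $w=w_k$ on the points assigned to $I_k$. If $\zeta$ is at least as close to $\mu_j$ as to $\mu_i$, the component of $\zeta-\mu_i$ along $\mu_j-\mu_i$ is at least $\|\mu_j-\mu_i\|/2$. By Chebyshev's inequality, each $\hP_i$ therefore gives mass at most $(4N+1)\varepsilon$ to the points assigned to the other group. For $i\in I_k$, replacing $w_k$ with $w$ changes $Z_i$ and $\EE_{\hP_i}[(w-1)^2]$ by $O(\varepsilon)$. Since $Z_i=1+O(\delta)$, $\varepsilon\le\delta^2$, and $\varepsilon\tau_s\le\delta$, we obtain \eqref{eq:goal}.

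\paragraph{Case 2: there is no such partition.}
Then all means are within distance $N\varepsilon^{-1/2}$ of each other. Apply Lemma~\ref{lem:balance} to the set of all clients. At most $N-2\le n$ of the $n+1$ levels fail. If a level $s\le n$ succeeds, then \eqref{eq:goal} holds.

Otherwise, level $n+1$ succeeds. Since $\gamma_{n+2}=0$, its weight $w$ satisfies \eqref{eq:bal2} with right side $O(\delta)$ for every $\tau$. Keep $w$ fixed and let $\tau\to\infty$. As $\ZZ$ is finite,
\[
\tau\log\EE_{\hP_i}[we^{g/\tau}]-\tau\log Z_i\longrightarrow\EE_{\hP_i}[wg]/Z_i
\]
uniformly on $\GG$. Let $g$ be $1$-Lipschitz in $\|\cdot\|_M$ and $m_i=\EE_{\PP_i}[g]$. Then $|g-m_i|\le1+N\varepsilon^{-1/2}+\varrho_M$. The estimate \eqref{eq:bias} holds with $\eta=O(\delta)$ by \eqref{eq:bal1}. Together with \eqref{eq:X}, it gives
\[
\big|\EE_{\hP_i}[w(g-m_i)]\big|\le O(\delta)+2\varepsilon(1+N\varepsilon^{-1/2})+2\sqrt{2N\varepsilon}=O(\delta).
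\]
Thus $|V_w-R|=O(\delta)$ on $\GG$ for all sufficiently large $\tau$, and \eqref{eq:reduce} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:compare}}

(i) Take $w=\PP_1/\hP_1$. Then $V_w\to R$ uniformly on $\GG$ as $\tau\to\infty$, and \eqref{eq:reduce} applies.

(ii) Client $i$ chooses any distribution $\PP_i'\le\hP_i/(1-\varepsilon)$ with covariance at most $I_d$. One exists, since $\PP_i$ qualifies. Then $\|\PP_i-\PP_i'\|_1\le2\varepsilon/(1-\varepsilon)\le1/4$. By \eqref{eq:hell}, the two expectations of any $g\in\GG$ differ by $O(\sqrt\varepsilon)$. Let $h_i=-\tau\log(\PP_i'/\hP_i)$ on the support of $\PP_i'$ and $h_i=+\infty$ elsewhere. As $\rho\to\infty$ and then $\tau\to\infty$, the objective converges uniformly to $\max_i\EE_{\PP_i'}[g]$.

(iii) Let $g$ be $1$-Lipschitz in $\|\cdot\|_M$, and normalize $R(g)=0$. By \eqref{eq:X}, $(1-\varepsilon)\PP_i(X)\ge1-\alpha$, so $\PP_i(\cdot\mid X)$ is feasible. By \eqref{eq:var} and the Cauchy--Schwarz inequality, its expectation of $g$ is at least $\EE_{\PP_i}[g]-O(\sqrt\alpha)$.

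Conversely, a feasible distribution supported on $X$ can be written as $w\PP_i+\mathbb S$, where $0\le w\le1/(1-\alpha)$ and $0\le\mathbb S\le2\varepsilon\one_X\QQ_i$. Then $1-2\varepsilon\le\EE_{\PP_i}[w]\le1$, so $\EE_{\PP_i}[(w-1)^2]\le2\alpha+4\varepsilon$. Since $\EE_{\PP_i}[g]\le0$, \eqref{eq:var} gives $\EE_{\PP_i}[wg]\le O(\sqrt\alpha)$. Since $g\le1+\varrho_M$, \eqref{eq:X} gives $\int g\,d\mathbb S\le2\varepsilon+2\sqrt{2N\varepsilon}$. The modified objective is therefore within $O(\sqrt{N\varepsilon})$ of $R$ on $\GG$. \qed

\begin{thebibliography}{99}

\bibitem{mohri}
M.~Mohri, G.~Sivek, and A.~T.~Suresh.
Agnostic federated learning.
In \emph{International Conference on Machine Learning}, 2019.

\bibitem{doro}
R.~Zhai, C.~Dan, J.~Z.~Kolter, and P.~Ravikumar.
DORO: Distributional and outlier robust optimization.
In \emph{International Conference on Machine Learning}, 2021.

\bibitem{dorfl}
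Z.~Wang, X.~Yi, X.~Konti, M.~M.~Zavlanos, and K.~H.~Johansson.
Distributionally robust federated learning with outlier resilience.
arXiv:2509.24462, 2025.

\bibitem{uot}
Z.~Wang, Y.~Shen, M.~M.~Zavlanos, and K.~H.~Johansson.
Outlier-robust distributionally robust optimization via unbalanced optimal transport.
In \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem{orwdro}
S.~Nietert, Z.~Goldfeld, and S.~Shafiee.
Outlier-robust Wasserstein DRO.
In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2311.05573.

\bibitem{localglobal}
S.~Nietert, Z.~Goldfeld, and S.~Shafiee.
Robust distribution learning with local and global adversarial corruptions.
In \emph{Conference on Learning Theory}, 2024. arXiv:2406.06509.

\bibitem{resilience}
J.~Steinhardt, M.~Charikar, and G.~Valiant.
Resilience: A criterion for learning in the presence of arbitrary outliers.
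In \emph{Innovations in Theoretical Computer Science}, 2018.

\bibitem{dk}
I.~Diakonikolas and D.~M.~Kane.
\emph{Algorithmic High-Dimensional Robust Statistics}.
Cambridge University Press, 2023.

\bibitem{oil}
M.-A.~Panaitescu-Liess, Y.~Kaya, S.~Zhu, F.~Huang, and T.~Dumitras.
Like oil and water: Group robustness methods and poisoning defenses may be at odds.
arXiv:2504.02142, 2025.

\bibitem{tian}
Y.~Tian, M.~Li, and M.~Avella Medina.
Contaminated multi-task learning with heterogeneity: Fundamental limits and optimal algorithms.
arXiv:2607.02681, 2026.

\bibitem{huber}
P.~J.~Huber.
Robust estimation of a location parameter.
\emph{The Annals of Mathematical Statistics}, 35(1):73--101, 1964.

\end{thebibliography}

\end{document}
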